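# On the Mixing Time of a Centrality Maximization Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the centrality maximization game, each of $n$ nodes places $m$ out-links so as to maximize its own Bonacich (PageRank) centrality with discount factor $\beta$. For fixed $m\ge2$ and $\beta$, we study how long the noisy best response dynamics with inverse noise $\gamma$ takes to reach its stationary distribution. If $\beta$ is close enough to one, depending only on $m$, the mixing time is at most $(ne^\gamma)^C$ at every noise level. In that case, when $\gamma$ is a suitable multiple of $\log n$, every initial network breaks in polynomial time into $(m+1)$-cliques, up to boundedly many nodes. For $m\ge3$ and $\beta\le0.15$ the bound fails: in an explicit window of values of $\gamma/\log n$, the mixing time is at least $\exp(n^\kappa)$. The bound does hold for every $\beta$ when $\gamma/\log n$ is small, and for $\beta$ close enough to zero when $\gamma/\log n$ is large. Our main tool is a representation of the stationary distribution by a random collection of loops.

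## 1. Introduction

The centrality of Bonacich (1987) and its best-known instance, the PageRank of Brin and Page (1998), rank the nodes of a network by the links they receive. Since visibility depends on the ranking, nodes have a reason to choose their own links strategically. Games of this kind were studied by Hopcroft and Sheldon (2008) and Cominetti et al. (2022).

Castaldo et al. (2020) considered the game in which every node places exactly $m$ links. They analyzed its equilibria for $m=1,2$ and reported numerical evidence that the network tends to disconnect for larger $m$ as well. Catalano et al. (2025) gave necessary conditions for equilibrium with general out-degrees, and described the maximizers of the potential when all out-degrees are equal. These maximizers are the networks selected in the long run when a small noise is added to the best response dynamics.

Such a selection is informative only if the long run is actually reached. General bounds for potential games are exponential in the range of the potential (Auletta et al., 2016), hence here in the number $n$ of nodes. The concern is real in network formation. Dense exponential random graphs, which arise from similar dynamics (Mele, 2017), mix exponentially slowly at low temperature (Bhamidi et al., 2011).

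In this paper we bound the mixing time of the noisy best response dynamics for every fixed $m\ge2$. To our knowledge, no bound polynomial in $n$ was known for this game. The relevant scale for the inverse noise $\gamma$ is $\log n$, because a bounded gain in utility competes with about $n^m$ alternative actions. The answer depends on the discount factor $\beta$.

- For $\beta$ close enough to one, the mixing time is polynomial in $n$ and $e^\gamma$ at all noise levels, from the uniformly random network to the fragmented one.
- For $m\ge3$ and $\beta$ close enough to zero, the mixing time at $\gamma=c\log n$ is polynomial for small $c$, at least stretched exponential on an interval of values of $c$, and polynomial again for large $c$.

Our thresholds for "close enough" do not depend on $n$, but they are very near one and zero. For intermediate $\beta$ we treat only large noise.

The break-up of cycle-weighted regular graphs into cliques has been studied as a static phenomenon by Aguirre López and Coolen (2020) and van der Hoorn et al. (2019). Our proofs use Poisson ensembles of loops (Le Jan, 2011) as auxiliary variables, in the spirit of Edwards and Sokal (1988). They also use the birth-and-death process of Fernández et al. (2001) and a counting argument of Chase (2020).

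Section 2 defines the model and Section 3 collects known facts. Section 4 states the results, Section 5 proves them, and Section 6 lists open problems.

## 2. The model

Let $\mathcal V=\{1,\dots,n\}$ and $2\le m<n$. An action $x_v$ of player $v$ is an $m$-subset of $\mathcal V\setminus\{v\}$. We identify a configuration $x=(x_v)_v$ with the directed graph whose links are the pairs $(v,u)$ with $u\in x_v$. We write $A_H$ for the adjacency matrix of a graph $H$. Given $\beta\in(0,1)$ and a positive probability vector $\eta$, set
$$M=m+1,\qquad z=\frac\beta m,\qquad L=\log\frac1{1-\beta}.$$
The utility vector of the game $\Gamma(\mathcal V,\beta,\eta,m)$ is
$$\pi(x)=(1-\beta)(I-zA_x^\top)^{-1}\eta .$$

A *sink* is a strongly connected component that no link leaves. A *clique* is a set of $M$ nodes that all link to one another. Every sink of a configuration has at least $M$ nodes, with equality exactly for cliques.

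**Definition 1** (cf. Blume, 1993). At each step of the *noisy best response dynamics* with inverse noise $\gamma\ge0$, a uniformly chosen player $v$ draws a new action $y$ with probability proportional to $\pi_v(y,x_{-v})^\gamma$.

As $\gamma\to\infty$, the transition probabilities tend to those of the best response dynamics of Castaldo et al. (2020).

## 3. Preliminaries

For a directed graph $H$ without self-loops and with out-degrees at most $m$, put $G^H=(I-zA_H)^{-1}$ and
$$\Phi(H)=-\log\det(I-zA_H)=\sum_{k\ge2}\frac{z^k}{k}\operatorname{tr}A_H^k. \tag{1}$$
The following is a form of the potential property found by Cominetti et al. (2022) and Catalano et al. (2025).

**Proposition 2.** The noisy best response dynamics is the heat-bath chain of the distribution $\mu(x)\propto e^{\gamma\Phi(x)}$.

*Proof.* By Cramer's rule, $\pi_v(x)e^{-\Phi(x)}$ is a linear combination of minors of $I-zA_x$ with row $v$ removed. It therefore does not depend on $x_v$. ∎

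**Definition 3.** The *mixing time* $t_{\rm mix}$ is the least $t$ such that, from every initial configuration, the law at time $t$ is within total variation distance $1/4$ of $\mu$.

Let $\mathcal E(f)=\sum_v\mathbb E_\mu\operatorname{Var}(f\mid x_{-v})$. We use three standard facts.

- **(P1)** If $\operatorname{Var}_\mu f\le Q\,\mathcal E(f)$ for all $f$, then $t_{\rm mix}\le\lceil nQ\log(4/\min\mu)\rceil$. After $k\,t_{\rm mix}$ steps the distance to $\mu$ is at most $2^{-k}$ (Levin and Peres, 2017).
- **(P2)** For independent $X_i$ one has $\operatorname{Var}f(X)\le\sum_i\mathbb E\operatorname{Var}(f\mid X_{-i})$ (the Efron–Stein inequality).
- **(P3)** For a uniform permutation $\xi$ one has $\operatorname{Var}f(\xi)\le\sum_\tau\mathbb E(f(\xi)-f(\tau\xi))^2$, where $\tau$ ranges over the transpositions (Diaconis and Shahshahani, 1981).

## 4. Main results

Unless stated otherwise, constants depend only on $m$ and $\beta$.

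### 4.1 The case of large noise

**Theorem 4.** For every $m\ge2$ and $\beta\in(0,1)$ there is $C$ such that $t_{\rm mix}\le n^C$ whenever $\gamma\le\frac{\log n}{20\log m}$.

The range of $\gamma$ does not shrink as $\beta\to1$. Within this range the weight of a clique can thus be an arbitrarily large power of $n$, and single updates can be far from uniform.

### 4.2 The case of $\beta$ close to one

Let $\beta_m^+=1-m^{-60(m+1)^3}$. We have not tried to optimize this value.

**Theorem 5.** Let $m\ge2$ and $\beta_m^+\le\beta<1$. There is $C$ such that
$$t_{\rm mix}\le(ne^\gamma)^C\qquad\text{for all }n>m\text{ and all }\gamma\ge0 .$$
Moreover, if $\gamma\ge\frac{\log n}{20\log m}$, then with $\mu$-probability at least $1-1/n$ at most $M(M+1)$ nodes lie outside cliques.

Exponential dependence on $\gamma$ cannot be avoided. Suppose that $M$ divides $n$ and $n\ge2M$. A partition into cliques has $\mu$-probability at most $1/2$ by symmetry, and every unilateral deviation from it lowers $\Phi$ by at least a constant $\varepsilon>0$. Hence $t_{\rm mix}\ge e^{\varepsilon\gamma}/(4n^m)$.

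### 4.3 The case of small $\beta$

Theorem 5 does not extend to all $\beta$. Put $b=\beta M/(m+\beta)$. If $m\ge3$ and $\beta\le0.15$, then $b<1/5$, so the interval for $\alpha$ below is nonempty.

**Theorem 6.** Let $m\ge3$, $0<\beta\le0.15$, and
$$\gamma=\alpha\,\frac{M^2}{b^3}\log n\qquad\text{for a fixed }\alpha\text{ with}\quad 1<\alpha<\frac{3(1-b)}{2(1+b)} .$$
Set $\kappa=(\alpha-1)/(2mM)$. Let $\mathcal F$ be the set of configurations whose weakly connected components all have at most $n^\kappa$ nodes. Then, as $n\to\infty$:

1. $\mu(\mathcal F)\to0$;
2. started from $\mu(\cdot\mid\mathcal F)$, the dynamics stays in $\mathcal F$ for $\exp(n^\kappa)$ steps with probability tending to one.

In particular, $t_{\rm mix}\ge\exp(n^\kappa)$ for large $n$.

At these noise levels a fragmented network is unlikely in the long run, yet it persists. The obstruction disappears when the noise is lowered further.

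**Theorem 7.** For every $m\ge2$ there is $\beta_m^->0$ with the following property. If $0<\beta\le\beta_m^-$, there are $c_0,C,K$ such that, whenever $\gamma\ge c_0\log n$, we have $t_{\rm mix}\le(ne^\gamma)^C$, and with $\mu$-probability at least $1-1/n$ at most $K$ nodes lie outside cliques.

Theorems 5 and 7, together with (P1), give the following.

**Corollary 8.** Let $m\ge2$, and let $\beta\le\beta_m^-$ or $\beta\ge\beta_m^+$. There are $c_0$ and $K$ such that the following holds for $\gamma=c\log n$ with $c\ge c_0$. From every initial network and at every time $t\ge n^{C(m,\beta,c)}$, with probability at least $1-2/n$, all but $K$ nodes lie in cliques.

Without noise this fails. For $m=2$, the ring on $n$ nodes is a strict Nash equilibrium (Castaldo et al., 2020).

## 5. Proofs of the results

We write $X\lesssim Y$ if $X\le(ne^\gamma)^CY$ for a constant $C$. For a set $D$ of nodes, $H-D$ is $H$ with the links at $D$ removed, and
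$$\Delta_H(D)=\Phi(H)-\Phi(H-D)\ge0 .$$
An *in-tree* is a tree whose links all point towards its root. By (1), $\Phi$ is additive over strongly connected components.

**Lemma 9.**

1. $\Delta_H(\{v\})\le L$. If $v$ has fewer than $m$ out-links inside its strongly connected component, then $\Delta_H(\{v\})\le\log m$.
2. If $D$ is the node set of an in-tree of $H$, then $\Delta_H(D)\le L+|D|\log m$.
3. Changing $k$ actions changes $\Phi$ by at most $kL$. For fixed $k$, the sum of $\mu(x)(f(x)-f(y))^2$ over the pairs $x,y$ that differ in at most $k$ actions is $\lesssim\mathcal E(f)$.

*Proof.* (1) By Cramer's rule, $\Delta_H(\{v\})=\log G^H_{vv}=-\log(1-r)$, where $r$ is the sum of $z^{\rm length}$ over first-return walks at $v$. We have $r\le\beta$, and $r\le(m-1)/m$ in the second case.

(2) Remove the root first, and every other node after its parent.

(3) If $x$ and $y$ differ only on $D$, then $x-D=y-D$, which gives the first claim. For the second, join $x$ to $y$ by changing one action at a time. Along this path $\mu$ is at least $e^{-\gamma kL}\mu(x)$. Each change has conditional probability at least $n^{-m}e^{-\gamma L}$ and is used by at most $n^{O(1)}$ pairs. ∎

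Since $\min\mu\ge n^{-mn}e^{-\gamma nL}$, (P1) reduces all our upper bounds on $t_{\rm mix}$ to
$$\operatorname{Var}_\mu f\lesssim\mathcal E(f). \tag{2}$$
For bounded $n$, (2) follows from Lemma 9(3), so in proving it we assume $n$ large. The next lemma lets us discard exceptional sets.

**Lemma 10.** Let $\omega$ have law $\nu$, and on an event $\mathcal B$ let $\omega^*$ be a possibly random modification of $\omega$. Suppose that $\mathbb P(\mathcal B,\ \omega^*=\omega')\le\nu(\omega')/4$ for all $\omega'$. Then for every bounded $F$ and every constant $c$,
$$\operatorname{Var}_\nu F\le2\,\mathbb E[(F-c)^2;\mathcal B^c]+4\,\mathbb E[(F(\omega)-F(\omega^*))^2;\mathcal B].$$

*Proof.* We have $\mathbb E[(F-c)^2;\mathcal B]\le2\,\mathbb E[(F(\omega)-F(\omega^*))^2;\mathcal B]+\frac12\mathbb E(F-c)^2$. Add the contribution of $\mathcal B^c$ and rearrange. ∎

### 5.1 The case of large noise

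If $\gamma\le1/n$, then $\mu$ is within a factor $e^L$ of the uniform product measure, and (2) follows from (P2). So let $1/n\le\gamma\le\log n/(20\log m)$, and set
$$a=m^{2\gamma}\le n^{1/10},\qquad s=n^{1/10},\qquad K=M+\lceil2L\rceil .$$
Note that $e^{\gamma L}\le m^{\gamma K}$.

**Loop soups.** A *loop* $\ell$ is a closed walk in the complete directed graph on $\mathcal V$, with a marked starting point. If its length is $k$, its weight is $w(\ell)=\gamma z^k/k$. A *soup* $\omega$ is a finite multiset of loops, with weight $w(\omega)=\prod_\ell w(\ell)^{\omega_\ell}/\omega_\ell!$. Let $H(\omega)$ be the set of links it uses. Let $\omega^D$ be $\omega$ without the loops that meet $D$.

By (1), the soups with $H(\omega)\subseteq x$ have total weight $e^{\gamma\Phi(x)}$. The joint law
$$\mathbb P(x,\omega)\propto w(\omega)\,\mathbb 1\{H(\omega)\subseteq x\}$$
therefore has first marginal $\mu$. Its second marginal is $\nu(\omega)\propto w(\omega)\,p(H(\omega))$, where $p(H)$ is the probability that a uniform configuration contains $H$. Given $x$, the soup is a Poisson process. Given $\omega$, the actions are independent. Define
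$$F(\omega)=\mathbb E[f\mid\omega],\qquad\mathcal D(F)=\sum_{|D|\le2K}\mathbb E_\nu\big(F(\omega)-F(\omega^D)\big)^2 .$$

**Lemma 11.** $\operatorname{Var}_\mu f\le\mathcal E(f)+\operatorname{Var}_\nu F$ and $\mathcal D(F)\lesssim\mathcal E(f)$.

*Proof.* By (P2),
$$\mathbb E(f(x)-F(\omega))^2\le\sum_v\mathbb E\operatorname{Var}(f\mid\omega,x_{-v})\le\mathcal E(f),$$
which gives the first claim. Given $x$, the soup $\omega^D$ has the law of $\omega$ conditioned on an event of probability $e^{-\gamma\Delta_x(D)}\ge e^{-2K\gamma L}$. By Jensen's inequality,
$$\mathbb E\big(F(\omega)-F(\omega^D)\big)^2\le\mathbb E\big(f(x)-F(\omega^D)\big)^2\le e^{2K\gamma L}\mathcal E(f).\qquad∎$$

It remains to show that $\operatorname{Var}_\nu F\lesssim\mathcal D(F)$.

**Clusters.** A *cluster* $B$ of $\omega$ consists of the loops in one nontrivial connected component of $H(\omega)$. The graph $H(B)$ is strongly connected, and $|B|$ denotes its number of nodes. Since $p$ factorizes over nodes, $\nu$ gives a family of node-disjoint clusters a probability proportional to $\prod_B\lambda(B)$, where $\lambda(B)=w(B)\,p(H(B))$.

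A node is *full* if it has $m$ out-links in $H(\omega)$. A cluster is *closed* if all its nodes are full. We call a cluster

- a *cell* if it is closed and $|B|\le K$;
- *large* if $|B|>s$;
- *ordinary* otherwise.

**Two counting tools.** Let $\omega^D=\omega'$. A *covering sequence* for $\omega$ is a sequence $\ell_1,\dots,\ell_J$ of deleted loops such that the graphs $H_0=H(\omega')$ and $H_j=H_{j-1}\cup\ell_j$ increase strictly up to $H_J=H(\omega)$. The other deleted loops lie in $H_J$ and meet $D$. Summing over them, the soups with $\omega^D=\omega'$ that admit a given covering sequence have total probability at most
$$\nu(\omega')\,e^{\gamma\Delta_{H_J}(D)}\prod_{j=1}^Jw(\ell_j)\frac{p(H_j)}{p(H_{j-1})}. \tag{3}$$

To sum the factors in (3) we use an *exploration walk*, which starts with a set $H$ of known links. At a node with $d$ known out-links, it follows each of them with probability $1/m$. Otherwise it makes a *fresh step* to a uniformly chosen new target, and that link becomes known. The probability of a fresh step to a given node is at most $2/n$. From the definition of $p$, for a loop $\ell$ of length $k$,
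$$z^k\,\frac{p(H\cup\ell)}{p(H)}=\beta^k\;\mathbb P(\text{the walk follows }\ell). \tag{4}$$
When summing over loops that meet a set $U$, we get an upper bound by starting them in $U$ and replacing $w(\ell)$ with $\gamma z^k$.

We now treat the three kinds of clusters in turn. Let $\nu_0$ be $\nu$ conditioned on having no large cluster.

**Lemma 12.** $\nu_0\le2\nu$ and $\operatorname{Var}_\nu F\le2\operatorname{Var}_{\nu_0}F+4\mathcal D(F)$.

*Proof.* Let $\chi_H(v)=\sum_uG^H_{uv}$, which is increasing in $H$. Call $v$ *light* in $H$ if $\chi_H(v)\le\chi_0:=2z^{-K}/(1-\beta)$.

Suppose that $\omega$ has a large cluster $B$, and let $H=H(\omega)$. The sum of $\chi_H$ over the nodes of $B$ is at most $|B|/(1-\beta)$. So at least $s/2$ of these nodes $v$ satisfy $\chi_H(v)\le2/(1-\beta)$. For each of them, choose an in-tree of $H$ rooted at $v$ with node set $D_v$ of size $K$. A link $(t,t')$ implies $\chi_H(t')\ge z\chi_H(t)$, so all nodes of $D_v$ are light. Choose a set $D$ as follows.

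(a) If some $D_v$ consists of full nodes, let $D$ be such a $D_v$.

(b) Otherwise each $D_v$ contains a node that is not full. A node belongs to at most $m^K$ of the sets $D_v$, so at least $s/(2m^K)$ nodes of $B$ are light and not full. Let $D$ consist of one of them, chosen uniformly.

It suffices to check the hypothesis of Lemma 10 for $\omega^*=\omega^D$. Summing that hypothesis over $\omega'$ also gives $\nu_0\le2\nu$.

Fix $\omega'$ and $D$. Start the loops of a covering sequence in $D$ and cut them into excursions from $D$ to $D$. Call an excursion *fresh* if it contains a fresh step. The nodes of $D$ are light in $H_J$, hence in the known graph at all times.

We claim that, with the weights (4), the fresh excursions from a given node have total weight $O(1/n)$. Split such an excursion at its last fresh step. Let $H'$ be the known graph just before this step, and let $u$ be its target. The possible initial parts have total weight at most $1/(1-\beta)$. The final part is a walk from $u$ to $D$ along $H'$ and the new link. Splitting it at its last use of that link shows that the final parts have total weight at most $(1-\beta)^{-1}\sum_{t\in D}G^{H'}_{ut}$. Summing over $u$ gives at most $2K\chi_0(1-\beta)^{-2}/n$, as claimed.

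The other excursions from a given node have total weight at most $\beta$. Since $\gamma=O(\log n)$, the loops with exactly $i\ge1$ fresh excursions contribute at most $(C\log n/n)^i$. Every loop of a covering sequence has a fresh excursion, and $i$ has $2^{i-1}$ compositions. Hence the products in (3), summed over the sequences with at least $i$ fresh excursions in all, give at most $(C'\log n/n)^i$.

In case (a), none of the $mK$ out-links of the nodes of $D$ lies in $H(\omega')$, so each of them starts a different fresh excursion. Also $e^{\gamma\Delta_H(D)}\le a^K$ by Lemma 9(2). In case (b), $e^{\gamma\Delta_H(D)}\le m^\gamma\le n^{1/20}$ by Lemma 9(1). Summing over $D$,
$$\frac{\mathbb P(\omega\text{ has a large cluster},\ \omega^*=\omega')}{\nu(\omega')}\le(na)^K\Big(\frac{C'\log n}n\Big)^{mK}+\frac{2m^K}{s}\,n^{1/20}\,C'\log n .$$
Both terms tend to zero, the first because $m\ge2$. ∎

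Let $\sigma$ be the family of cells of $\omega$. For the rest of this subsection, expectations and variances refer to $\nu_0$.

**Lemma 13.**

1. For every node $v$, $\ \sum_{B\ni v,\ B\text{ ordinary}}|B|\lambda(B)\le n^{-1/2}$.
2. $\mathbb E\operatorname{Var}(F\mid\sigma)\lesssim\mathcal D(F)$.

*Proof.* The *rank* of a graph is its number of links, minus its number of nodes, plus its number of weak components. Deleting a link never increases the rank, and decreases it if the link lies on a cycle.

*Dismantling a cluster.* We choose nodes $t_1,t_2,\dots$ by a fixed rule that depends only on $H(B)$. Write $T_i=\{t_1,\dots,t_i\}$. As long as $H(B)-T_i$ has a directed cycle, take a strongly connected component containing one. Pick $t_{i+1}$ in this component, if possible with fewer than $m$ out-links inside it. Since $H(B)$ is strongly connected, this is possible unless $i=0$ and $B$ is closed. Every step lowers the rank, and by Lemma 9(1),
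$$\Delta_{H(B)}(T_i)\le i\log m+L\,\mathbb 1\{B\text{ closed}\}. \tag{5}$$
The last set $T_i$ meets every loop of $B$.

*Counting.* Let $B$ be an ordinary cluster of $\omega$, let $v$ be a node of $B$, and let $\omega'=\omega^{T_i}$ with $i\ge1$. The rank of $H(\omega)$ exceeds that of $H(\omega')$ by some $r\ge i$. Since $B$ is connected, there is a covering sequence in which each $\ell_j$ meets the component of $v$ in $H_{j-1}$. This component always has at most $s$ nodes.

Call a fresh step a *collision* if it lands in the current weak component of the walk. Collisions are exactly the steps that raise the rank. So there are $r$ of them, and every $\ell_j$ has at least one. While the component has at most $s$ nodes, each step is a collision with conditional probability at most $2s/n$. With an extra factor $a$ for each collision, the sum over one loop is therefore at most
$$\theta:=\gamma s\sum_k\beta^k\Big[\Big(1+\frac{2as}n\Big)^k-1\Big]=O(n^{-7/10}\log n).$$
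Thus, for fixed $v$ and $\omega'$, summing over all such sequences gives
$$\sum a^r\prod_jw(\ell_j)\frac{p(H_j)}{p(H_{j-1})}\le\sum_{J\ge1}\theta^J\le2\theta. \tag{6}$$

(1) Take $\omega=B$ and dismantle it completely, so that $\omega'$ is empty. If $B$ is closed, then $|B|>K$ and $r=(m-1)|B|+1>K$, so $e^{\gamma L}\le m^{\gamma r}$. In all cases (5) gives $e^{\gamma\Phi(H(B))}\le a^r$. By (3) and (6), the sum in item 1 is at most $2s\theta\le n^{-1/2}$.

(2) Fix $i\ge1$ and $\omega'$. The node $v$ and the covering sequence determine $H(B)$, hence $T_i$. By (3), (5) and (6), the sum of $\nu(\omega)$ over the pairs $(\omega,B)$ with $B$ ordinary and $\omega^{T_i}=\omega'$ is at most $2n\theta e^{\gamma L}\nu(\omega')$. For $i=0$ it is at most $n\nu(\omega')$. Telescoping along the dismantling and applying Cauchy–Schwarz, we get
$$\mathbb E\sum_{B\in\omega\text{ ordinary}}\big(F(\omega)-F(\omega-B)\big)^2\lesssim\mathcal D(F). \tag{7}$$

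Now fix $\sigma$ and consider the following process in continuous time. Each ordinary cluster present dies at rate one. Each ordinary cluster $B$ disjoint from all clusters present is born at rate $\lambda(B)$. The process is reversible for $\nu_0(\cdot\mid\sigma)$, and its Dirichlet form, averaged over $\sigma$, is the left side of (7).

Run two copies with the same clocks, and let $d$ be the total size of the clusters present in only one of them. Deaths decrease $d$ at mean rate $d$. A birth increases $d$ only if the new cluster meets one of these clusters, so by item 1 births increase $d$ at mean rate at most $d/2$. The total variation distance at time $t$ is thus at most $2ne^{-t/2}$ from every start. Hence the spectral gap is at least $1/2$, and item 2 follows from (7). ∎

**Lemma 14.** The function $g(\sigma)=\mathbb E[F\mid\sigma]$ satisfies $\operatorname{Var}g\lesssim\mathcal D(F)$.

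*Proof.* Let $Z(N)$ be the sum of $\prod\lambda(B)$ over the families of disjoint ordinary clusters on $N$ given nodes. By Lemma 13(1),
$$1\le Z(N+1)/Z(N)\le1+n^{-1/2}. \tag{8}$$
The law of $\sigma$ is proportional to $Z(N)\prod_{B\in\sigma}\lambda(B)$, where $N$ is the number of nodes outside cells.

For $M\le k\le K$, let $k!\,\Lambda_k$ be the sum of $\lambda(B)$ over the cells on a given $k$-set. Then $|\log\Lambda_k|=O(\log n)$. The upper bound follows from $\Phi\le KL$ on $K$ nodes. The lower bound holds because $\gamma\ge1/n$ and a single loop of bounded length can form such a cell.

*Deleting cells.* For $|D|\le2$, let $\sigma^D$ be $\sigma$ without the cells that meet $D$, and let $S$ be the node set of those cells. The ordinary clusters given $\sigma$ are distributed as the ordinary clusters given $\sigma^D$, conditioned to avoid $S$. By (8), that event has probability at least $1/2$. Write $V(\sigma)=\operatorname{Var}(F\mid\sigma)$. Then
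$$\big(g(\sigma)-g(\sigma^D)\big)^2\le2\,\mathbb E\big[(F(\omega)-F(\omega^S))^2\mid\sigma\big]+4V(\sigma^D).$$
The law of $\sigma^D$ has density at most $(1+\sum_kn^k\Lambda_k)^2\lesssim1$ with respect to the law of $\sigma$. By Lemma 13(2),
$$\mathcal D'(g):=\sum_{|D|\le2}\mathbb E\big(g(\sigma)-g(\sigma^D)\big)^2\lesssim\mathcal D(F).$$

*Fixed numbers of cells.* Let $y=(y_M,\dots,y_K)$ count the cells of each size. Given $y$, we can generate $\sigma$ by placing independent cells on fixed disjoint node sets and then relabelling by a uniform permutation. Resampling one cell leaves $\sigma^{\{v\}}$ unchanged for $v$ in that cell. Transposing $u$ and $v$ leaves $\sigma^{\{u,v\}}$ unchanged. By (P2) and (P3), $\mathbb E\operatorname{Var}(g\mid y)\lesssim\mathcal D'(g)$.

*Varying the numbers of cells.* Let $h(y)=\mathbb E[g\mid y]$. The law of $y$ is
$$q(y)\propto\frac{Z(N)}{N!}\prod_k\frac{\Lambda_k^{y_k}}{y_k!},\qquad N=n-\sum_kky_k\ge0 .$$
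Deleting a uniformly chosen cell of size $k$ turns the conditional law given $y$ into the conditional law given $y-e_k$. By Jensen's inequality,
$$\sum_k\sum_{y:\,y_k\ge1}q(y)\big(h(y)-h(y-e_k)\big)^2\lesssim\mathcal D'(g). \tag{9}$$

Extend $\log q$ to real $y\ge0$ with $N\ge0$, using the Gamma function and linear interpolation of $\log Z$. The extension is $O(\log n)$-Lipschitz. All its terms are concave except $\log Z(N)$, which is $n^{-1/2}$-Lipschitz in $N$ by (8). The term $-\log N!$ has second derivative at most $-1/(n+1)$. So if the values of $N$ at $y$ and $y'$ differ by $d$, then for $t\in[0,1]$,
$$\log q\big((1-t)y+ty'\big)\ge\min\{\log q(y),\log q(y')\}+t(1-t)\Big(\frac{d^2}{2(n+1)}-\frac{2d}{\sqrt n}\Big).$$
The last term is at least $-1$.

Round down the coordinates along this segment, performing decreases first when several coordinates change together. This gives a path of $O(n)$ unit steps from $y$ to $y'$ on which $N\ge0$. At each of its points, $\min\{q(y),q(y')\}\lesssim q$. There are at most $(n+1)^{2K}$ pairs $y,y'$. Cauchy–Schwarz along these paths and (9) give
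$$\operatorname{Var}h=\tfrac12\sum_{y,y'}q(y)q(y')\big(h(y)-h(y')\big)^2\lesssim\mathcal D'(g).$$
Since $\operatorname{Var}g=\mathbb E\operatorname{Var}(g\mid y)+\operatorname{Var}h$, the lemma follows. ∎

**Proof of Theorem 4.** Lemmas 13 and 14 give $\operatorname{Var}_{\nu_0}F\lesssim\mathcal D(F)$. Lemmas 12 and 11 then give (2). Finally, $e^\gamma\le n$. ∎

### 5.2 The case of $\beta$ close to one

At small noise it is enough that a bounded group of players can always raise the potential.

**Proposition 15.** Let $K$ and $\varepsilon>0$ be constants. Suppose that every configuration $x$ with more than $K$ nodes outside cliques can be turned, by changing at most $K$ actions, into some $x^*$ with $\Phi(x^*)\ge\Phi(x)+\varepsilon$. If $\varepsilon\gamma\ge(MK+1)\log n$, then these configurations have total $\mu$-probability at most $1/n$, and (2) holds.

*Proof.* Let $\mathcal B$ be the set of these configurations. Each $x'$ equals $x^*$ for at most $n^{MK}$ configurations $x$. Hence
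$$\mu(x\in\mathcal B,\ x^*=x')\le n^{MK}e^{-\varepsilon\gamma}\mu(x')\le\mu(x')/n .$$
So $\mu(\mathcal B)\le1/n$ and Lemma 10 applies. Its last term is $\lesssim\mathcal E(f)$ by Lemma 9(3).

Call a configuration *standard* if it has $\lfloor n/M\rfloor$ cliques and the remaining nodes all link to the same $m$ nodes of one clique. Standard configurations form a single orbit under relabelling, and a transposition changes at most $4m+2$ of their actions. Let $c$ be the mean of $f$ over this orbit. By (P3) and Lemma 9(3),
$$\sum_{y\text{ standard}}\mu(y)(f(y)-c)^2\lesssim\mathcal E(f).$$
Every $x\notin\mathcal B$ differs in at most $K$ actions from a standard configuration. Applying Lemma 9(3) again gives $\mathbb E_\mu[(f-c)^2;\mathcal B^c]\lesssim\mathcal E(f)$. ∎

**Proof of Theorem 5.** Here $L\ge60M^3\log m$. We check the hypothesis of Proposition 15 with $K=M(M+1)$ and $\varepsilon=L/2$.

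A configuration with $\lfloor n/M\rfloor$ sinks has at most $mM+m<K$ nodes outside cliques. So suppose that $x$ has fewer sinks. Choose a root in every sink and a spanning forest of in-trees with these roots. Each tree contains its sink, so it has at least $M$ nodes. The excesses of the tree sizes over $M$ add up to at least $M$. We can therefore select $j\le M$ trees and prune them until their union $D$ has exactly $(j+1)M\le K$ nodes.

Rewire $D$ into $j+1$ cliques. A clique has potential $L-m\log(1+z)\ge L-1$, while $\Delta_x(D)\le jL+(j+1)M\log m$ by Lemma 9(2). So $\Phi$ increases by at least
$$L-(M+1)(1+M\log m)\ge L/2 .$$

If $\gamma\ge\log n/(20\log m)$, then $\varepsilon\gamma\ge\frac32M^3\log n\ge(MK+1)\log n$, and Proposition 15 applies. Theorem 4 covers all smaller $\gamma$. ∎

### 5.3 The case of small $\beta$

Two nodes are *neighbors* if each links to the other. A node is *regular* if it has $m$ neighbors. We write $N[v]$ for the set consisting of $v$ and its neighbors.

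Let $M\varphi\le L$ be the potential of a clique. For a graph $H$ on $N$ nodes with out-degrees at most $m$, define its *deficit* $\delta(H)=N\varphi-\Phi(H)$. With $P=(I+A_H)/M$ we have $I-zA_H=(1+z)(I-bP)$. For a clique, $\operatorname{tr}P^k=1$ for all $k\ge1$. Hence
$$\delta(H)=\sum_{k\ge2}\frac{b^k}k\Big(\frac NM-\operatorname{tr}P^k\Big). \tag{10}$$
All terms are nonnegative, because $P$ is substochastic with entries at most $1/M$.

**Lemma 16.** Let $m\ge3$ and suppose that $H$ contains no clique. Let $r$ be $mN$ minus the number of reciprocated links of $H$. Then
$$\delta(H)\ge\frac{b^3}{M^2}\Big[\frac NM+\Big(\frac1{2b}-1\Big)r\Big].$$

*Proof.* The term $k=2$ of (10) equals $b^2r/(2M^2)$. The term $k=3$ is at least $b^3W/(3M^3)$, where $W$ counts the paths $v\to u\to v'$ with $v\ne v'$ and no link $(v',v)$. It suffices to show that $W+3mr\ge3N$.

Call $u$ *clean* if all nodes of $N[u]$ are regular. At most $mr$ nodes are not clean. Define the *score* of $u$ as the number of paths counted by $W$ with middle node $u$, plus $3$ if $u$ is not clean. We show that the average score is at least $3$.

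Since $H$ has no clique, every clean node has a pair of neighbors with no link between them. Each such pair contributes $2$ to its score. So a node $u$ of score below $3$ is clean and has exactly one such pair $\{v,v'\}$. The $m-1$ nodes $t$ of $T=N[u]\setminus\{v,v'\}$ then satisfy $N[t]=N[u]$ and have score at least $2$.

The node $v$ has one neighbor $o$ outside $N[u]$. The paths $o\to v\to t$ with $t\in T$ are counted by $W$. If $v$ is clean, so are their reversals. Hence $v$, and likewise $v'$, has score at least $\min\{2m-2,\,m+2\}\ge M$. The total score of $N[u]$ is thus at least $2(m-1)+2M=4m\ge3M$.

Finally, distinct sets $N[u]$ of this kind are disjoint. Indeed, a node of $T$ determines its set. It cannot play the role of $v$ in another set, since it has only one non-adjacent pair of neighbors. A node cannot play the role of $v$ twice, since $2(m-1)>m$. ∎

**Proof of Theorem 6.** Put $R=n^\kappa$ and $\zeta=n^{-(\alpha-1)/(2M)}$. Fix a set $U$ of $N\le R$ nodes, and consider the choices of their actions for which the induced graph $x[U]$ has no clique. If $j$ links leave $U$, then $j\le r$. Since $b<1/5$ and $\alpha>1$, Lemma 16 gives $\gamma\delta(x[U])\ge(\alpha N/M+j)\log n$. Each link has $N-1$ possible targets inside $U$ and fewer than $n$ outside. Summing over these choices,
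$$\sum e^{-\gamma\delta(x[U])}\le N^{mN}n^{-\alpha N/M}\le\big(\zeta n^{-1/M}\big)^N. \tag{11}$$

(1) We have $\mu(x)\propto e^{-\gamma\delta(x)}$. Group the configurations in $\mathcal F$ by their partition into strongly connected components. By (11), a block of size $k$ contributes at most $n^{-k/M}+\mathbb 1\{k=M\}\le2n^{1-k/M}$. The sum of $(2n)^{\#\text{blocks}}$ over all partitions of $\mathcal V$ is $n!$ times the coefficient of $t^n$ in $e^{2n(e^t-1)}$, hence at most $n!\,e^{4n}$. Therefore
$$\sum_{x\in\mathcal F}e^{-\gamma\delta(x)}\le n^{(m/M+o(1))n}. \tag{12}$$

On the other hand, there are $n^{(m/2+o(1))n}$ undirected $m$-regular graphs on $\mathcal V$ (Bender and Canfield, 1978). If $mn$ is odd, we use $n-1$ nodes and give the last node any action, which does not affect the exponents. These graphs have $\operatorname{tr}P^2=n/M$ and $\operatorname{tr}P^3\ge n(1+3m)/M^3$. By (10) and $M^2\le\frac83m(m-1)$,
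$$\frac{\gamma\delta(x)}{n\log n}\le\alpha\Big[\frac{m(m-1)}{3M}+\frac{bM}{4(1-b)}\Big]\le\alpha\,\frac{m(m-1)}{3M}\cdot\frac{1+b}{1-b}<\frac{m(m-1)}{2M}=\frac m2-\frac mM .$$
Their total weight exceeds (12) by a factor $n^{\Omega(n)}$. This proves item 1.

(2) Let $\partial\mathcal F$ be the set of $x\in\mathcal F$ from which one step can leave $\mathcal F$. One step merges at most $M$ weak components, so such an $x$ has a weak component with more than $R/M$ nodes. Let $U$ be the set of its nodes outside cliques, and let $N=|U|$. Every clique of the component receives a link from $U$. Hence $R/M^3\le N\le R$.

Rewire $U$ into $\lfloor N/M\rfloor$ cliques, and let the at most $m$ remaining nodes link into one of them. The resulting configuration $x'$ lies in $\mathcal F$. Since $U$ is a union of strongly connected components of $x$,
$$\Phi(x')\ge\Phi(x)+\delta(x[U])-L .$$
Given $x'$ and $N$, there are at most $n^{N/M+m}$ possibilities for $U$. By (11), for large $n$,
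$$\frac{\mu(\partial\mathcal F)}{\mu(\mathcal F)}\le n^me^{\gamma L}\sum_{N\ge R/M^3}\zeta^N\le e^{-2R}.$$
Started from $\mu(\cdot\mid\mathcal F)$, the law of the chain at any time is at most $\mu/\mu(\mathcal F)$. So the chain leaves $\mathcal F$ within $e^R$ steps with probability at most $e^{-R}$. Together with item 1, this gives $t_{\rm mix}\ge e^R$. ∎

**Proof of Theorem 7.** We check the hypothesis of Proposition 15. The first two terms of (1) are $z^2$ times the number of pairs of neighbors and $z^3$ times the number of directed 3-cycles. Changing $k$ actions changes the sum of the terms of order at least $j$ by at most $k\beta^j/(1-\beta)$. For small $\beta$ it therefore suffices to change a number of actions depending only on $m$, so as to either

- increase the number of pairs of neighbors, or
- keep that number and increase the number of 3-cycles.

Suppose first that at least $M$ nodes are not regular. Each of them has at most $m-1$ neighbors, so two of them are not neighbors. They can become neighbors by moving at most one unreciprocated link each.

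Otherwise, consider the undirected graph of neighbors on the $N$ nodes outside cliques. Let $\tau(v)$ be the number of its triangles that meet $N[v]$. We count as in Chase (2020). The pairs formed by a triangle and an outside node adjacent to it are as many as the pairs formed by a node and three of its neighbors spanning at least one edge. Indeed, a set of four nodes contributes $1$, $2$ or $4$ to both counts if it induces, respectively, a triangle with a pendant edge, $K_4$ minus an edge, or $K_4$. Otherwise it contributes $0$ to both. Every node lies in at most $\binom m2-1$ triangles, so
$$\sum_v\tau(v)\le N\Big[\binom m2-1+\binom m3\Big]=N\Big[\binom M3-1\Big].$$
Hence at least $N/\binom M3$ nodes have $\tau(v)<\binom M3$.

If $N$ exceeds a constant depending on $m$, we can choose $2m$ such nodes $v_1,\dots,v_{2m}$ with isomorphic rooted balls of radius two, at distance at least six from each other and from the non-regular nodes. Turn every $N[v_i]$ into a clique. A node at distance two from $v_i$ has some number $d\le m$ of links into $N[v_i]$. Its $2m$ copies redirect these links to form an undirected $d$-regular graph among themselves.

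All rewired nodes are regular before and after the change, so the number of pairs of neighbors is the same. Every destroyed 3-cycle is an orientation of a triangle meeting some $N[v_i]$. Each new clique has $\binom M3>\tau(v_i)$ triangles, so the number of 3-cycles increases. ∎

## 6. Conclusion

We have shown that, for $\beta$ close enough to one, the noisy best response dynamics mixes in time polynomial in $n$ and $e^\gamma$ at every noise level. For $m\ge3$ and $\beta\le0.15$ there is instead a window of noise levels in which fragmentation is unlikely at stationarity but lasts for a stretched exponential time. For $\beta$ close enough to either end of its range, a suitable noise level fragments every network in polynomial time.

The main open problem concerns intermediate discount factors, such as the customary $\beta=0.85$, where only Theorem 4 applies. At small noise it would suffice to establish the hypothesis of Proposition 15, which is a purely extremal statement about $\det(I-zA_x)$. The true exponents in our polynomial bounds are also unknown, as is the behavior of the game with different out-degrees for different nodes.
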